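\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Lower Bound\\ for Bandits with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of a theorem of Cesa-Bianchi, Eldowa,
Esposito, and Olkhovskaya: with $K$ actions, $N>K$ experts, and $T$ rounds,
bandits with restricted expert advice have worst-case regret
$\Omega(\sqrt{KT\ln(N/K)})$. The proof consists of the pigeonhole principle
and one second-moment calculation. It uses no reduction to another problem,
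and it yields an explicit bound for every horizon. The same calculation gives
this rate for standard feedback against an oblivious adversary when
$N\ge 4K\ln^2K$.
\end{abstract}

\section{Introduction}

In bandits with expert advice, a learner repeatedly plays one of $K$ actions
and sees the loss of that action alone. It is assisted by $N$ experts who
recommend actions, and over $T$ rounds it tries to lose little more than the
best of them. \citet{auer2002} introduced the problem and showed that EXP4 has
regret $O(\sqrt{KT\ln N})$. For $N\ge K$, \citet{kale2014} lowered this to
$O(\sqrt{KT\ln(2N/K)})$, while \citet{seldin2016} showed that regret of order
$\sqrt{KT(\ln N)/(\ln K)}$ cannot be avoided.

\citet[Theorem~5.1]{cesabianchi2025} closed this gap for \emph{restricted}
advice, where the learner commits to an expert before seeing any
recommendation and afterwards sees only some of them. They proved a lower
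bound of order $\sqrt{KT\ln(N/K)}$ for all $N>K\ge2$ and all sufficiently
large $T$. That theorem is our subject; their instance-based upper bound is a
separate result that we do not discuss. \citet{ito2024} obtained the same rate
for \emph{proper} learners, which see all the advice after committing.
\citet{chase2026} then obtained it for standard feedback, using an adversary
that adapts the advice to the learner's past actions.

All three proofs split the experts into about $K/2$ groups with two actions
each. \citet{cesabianchi2025} simulate a feedback graph made of disjoint
cliques and invoke the lower bound of \citet{chen2024}. The latter passes from
regret to best-arm identification, then from many groups to one, and finally
compares a null distribution with a mixture of alternatives. \citet{ito2024}
and \citet{chase2026} also go through an identification problem and a
divergence bound for a mixture.

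We show that the groups, the identification problem, and the mixture can all
be dropped. Let each expert recommend a uniformly random action, and give the
action of one hidden expert an advantage of order $\eps$. A learner who picks
that expert only $O(T/K)$ times plays its action only $O(T/K)$ times on
average, chance coincidences included. These observations have a likelihood
ratio with second moment $\exp(O(\eps^2T/K))$. On the other hand, at most
$K/2$ experts can be picked more than $2T/K$ times. To have small regret, the
learner must therefore get the hidden expert onto a list of length $K/2$,
which a blind guess does with probability $K/(2N)$. By the Cauchy--Schwarz
inequality, it cannot do so reliably unless $\eps^2T/K$ is at least of order
$\ln(2N/K)$.

The ingredients have precedents. The random instance is the one used by
\citet{kale2014} for learners that may query only a few experts; his analysis,
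based on Pinsker's inequality, does not produce the factor $\sqrt{\ln(N/K)}$.
Changing measure on the event that an arm is rarely played goes back to
\citet{lai1985}; see also \citet{mannor2004}. \citet{bacchiocchi2026} use an
adaptive adversary that removes an arm's advantage after $\Theta(T/K)$ plays.
We make a similar cutoff, but only in the analysis, so our adversary stays
oblivious. The second moment of a Bernoulli likelihood ratio also enters the
mixture bound of \citet{ito2024}. What we add is the observation that, on
Kale's instance, a cutoff and a count already give the sharp rate.

\paragraph{Road map.}
Section~\ref{sec:prelim} defines the feedback models.
Section~\ref{sec:lemma} describes the instance and proves the only lemma.
Section~\ref{sec:restricted} deduces the theorem from it.
Section~\ref{sec:standard}, which the main proof does not need, applies the
lemma to standard feedback, and Section~\ref{sec:conclusion} says what is
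left open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\I\{\cdot\}$ for the indicator of an event.

\paragraph{Problem setting.}
An \emph{instance} is fixed before play begins. For each round $t\in[T]$, it
specifies a loss vector $\ell_t\in[0,1]^K$ and, for each expert $i\in[N]$, a
distribution $\theta_t^i$ on the actions $[K]$. The action $A_t$ of round $t$
is determined in one of three ways.
\begin{itemize}
\item \emph{Restricted model.} The learner picks an expert $I_t$, and $A_t$ is
drawn from $\theta_t^{I_t}$. The learner then sees $A_t$, $\ell_t(A_t)$, and
those $\theta_t^i$ for which $\theta_t^i(A_t)>0$.
\item \emph{Proper model.} The same, except that every $\theta_t^i$ is shown
at the end of the round.
\item \emph{Standard model.} The learner sees every $\theta_t^i$, picks $A_t$,
and then sees $\ell_t(A_t)$.
\end{itemize}
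The learner's choices are functions of its observations and of an independent
random seed. Its regret on the instance is
\[
R_T\coloneqq\E\biggl[\sum_{t=1}^T\ell_t(A_t)\biggr]
-\min_{i\in[N]}\sum_{t=1}^T\sum_{a\in[K]}\theta_t^i(a)\ell_t(a)\,.
\]
A restricted learner is a proper learner that discards part of its feedback,
so we need only consider the last two models. We call an instance
\emph{binary} if all losses lie in $\{0,1\}$ and each $\theta_t^i$ is a point
mass, whose action we denote by $e_t(i)$.

\section{A Change of Measure for Random Advice}\label{sec:lemma}

Fix a proper or standard learner and a number $\eps\in(0,1]$. Following
\citet{kale2014}, we draw a binary instance at random. The recommendations
$e_t(i)$ are independent and uniform on $[K]$. Given them, the losses
$\ell_t(a)$ are independent Bernoulli variables. Under $\pr_0$, they all have
mean $1/2$. Under $\pr_i$, for $i\in[N]$, the loss $\ell_t(e_t(i))$ has mean
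$(1-\eps)/2$ in every round, and the others have mean $1/2$. Note that $\pr_0$
does not depend on $\eps$.

Let $\cG_t$ be the $\sigma$-algebra generated by the seed and everything the
learner has seen before its choice in round $t$, and let $\cG_{T+1}$ include
all observations. We measure how often the learner plays the action of expert
$i$ by $W_t(i)\coloneqq w_1(i)+\dots+w_t(i)$, where
\begin{equation}\label{eq:w}
w_t(i)\coloneqq\pr\bigl(A_t=e_t(i)\mid\cG_t\bigr)=
\begin{cases}
\frac1K+\bigl(1-\frac1K\bigr)\I\{I_t=i\}&\text{for a proper learner,}\\[2pt]
\I\{A_t=e_t(i)\}&\text{for a standard learner.}
\end{cases}
\end{equation}
This identity holds under both $\pr_0$ and $\pr_i$. In the first case,
$A_t=e_t(I_t)$ and $e_t$ is independent of $\cG_t$; in the second, $A_t$ and
$e_t$ are $\cG_t$-measurable.

The lemma says that a learner has large regret as soon as there is one expert
whom it is likely to neglect when the losses are pure noise.

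\begin{lemma}\label{lem:main}
Let $0<m\le3T/4$ and $0<\delta\le1/2$. If $\pr_0(W_T(i)>m)\le\delta$ for some
expert $i$, then there is a binary instance on which
\[
R_T\ge\frac{\eps T}{40}\,,\qquad\text{where}\qquad
\eps\coloneqq\min\Biggl\{1,\sqrt{\frac{\ln(1/\delta)}{3m}}\Biggr\}\,.
\]
\end{lemma}

\begin{proof}
Define $\pr_i$ with this $\eps$, write $w_t=w_t(i)$ and $W_t=W_t(i)$, and let
\[
X_t\coloneqq\I\{A_t=e_t(i)\}\,\bigl(1-2\ell_t(A_t)\bigr)\,.
\]
The seed and the advice have the same law under $\pr_0$ and $\pr_i$. Given
these and the previously observed losses, $A_t$ is determined, and the
observed value of $\ell_t(A_t)$ has probability $1/2$ under $\pr_0$ and
$(1+\eps X_t)/2$ under $\pr_i$. Thus the likelihood ratio of $\pr_i$ to
$\pr_0$ on $\cG_{T+1}$ is $\prod_t(1+\eps X_t)$. On the event $\{W_T\le m\}$,
it coincides with
\[
L\coloneqq\prod_{t=1}^T(1+\eps_tX_t)\,,\qquad\text{where}\qquad
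\eps_t\coloneqq\eps\,\I\{W_t\le m\}\,.
\]
Here $\eps_t$ is $\cG_t$-measurable, $X_t$ is $\cG_{t+1}$-measurable,
$\E_0[X_t\mid\cG_t]=0$, and $\E_0[X_t^2\mid\cG_t]=w_t$. Conditioning on
$\cG_T,\dots,\cG_1$ in turn therefore gives
\[
\E_0L=1\qquad\text{and}\qquad
\E_0\biggl[\frac{L^2}{\prod_t(1+\eps_t^2w_t)}\biggr]=1\,.
\]
The cutoff ensures that $\sum_t\eps_t^2w_t\le\eps^2m$, so the denominator never
exceeds $e^{\eps^2m}\le\delta^{-1/3}$. Hence $\E_0L^2\le\delta^{-1/3}$, and by
the Cauchy--Schwarz inequality,
\[
\pr_i(W_T\le m)=1-\E_0\bigl[L\,\I\{W_T>m\}\bigr]
\ge1-\sqrt{\delta\,\E_0L^2}\ge1-\delta^{1/3}\ge\frac15\,.
\]
Under $\pr_i$, every action other than $e_t(i)$ has conditional mean loss
$\eps/2$ above that of $e_t(i)$. Using \eqref{eq:w}, $W_T\le T$, and
$T-m\ge T/4$, we get
\[
\E_i\biggl[\sum_{t=1}^T\bigl(\ell_t(A_t)-\ell_t(e_t(i))\bigr)\biggr]
=\frac\eps2\,\E_i[T-W_T]
\ge\frac\eps2\cdot\frac T4\cdot\frac15=\frac{\eps T}{40}\,.
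\]
The left side is at most the average of $R_T$ over instances drawn from
$\pr_i$, so one of these instances has $R_T\ge\eps T/40$.
\end{proof}

\section{The Lower Bound for Restricted Advice via Counting}
\label{sec:restricted}

It remains to find a neglected expert, and the pigeonhole principle supplies
one. For $T\ge K\ln(2N/K)$, the minimum below equals its second term, so the
statement contains Theorem~5.1 of \citet{cesabianchi2025}.

\begin{theorem}\label{thm:main}
Let $N\ge K\ge2$ and $T\ge1$. For every possibly randomized learner in the
restricted model, or more generally in the proper model, there is a binary
instance on which
\[
R_T\ge\frac1{120}\min\Bigl\{T,\sqrt{KT\ln(2N/K)}\Bigr\}\,.
\]
\end{theorem}

\begin{proof}
Let $k\coloneqq\lfloor K/2\rfloor\ge1$, and let $T_i$ be the number of rounds
with $I_t=i$. As $\sum_iT_i=T$, at most $k$ experts have $T_i>T/(k+1)$.
Averaging over the experts, we find an $i$ with
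\[
\pr_0\Bigl(T_i>\frac T{k+1}\Bigr)\le\frac K{2N}\eqqcolon\delta\,.
\]
Outside this event, \eqref{eq:w} gives
\[
W_T(i)=\frac TK+\Bigl(1-\frac1K\Bigr)T_i
\le\frac TK+\Bigl(1-\frac1K\Bigr)\frac T{k+1}\eqqcolon m\,.
\]
We have $\delta\le1/2$ and
$T-m=\bigl(1-\frac1K\bigr)\bigl(1-\frac1{k+1}\bigr)T\ge T/4$, so
Lemma~\ref{lem:main} applies. Since $k+1\ge K/2$, we also have $m\le3T/K$.
Therefore, on some binary instance,
\[
R_T\ge\frac T{40}\min\Biggl\{1,\sqrt{\frac{K\ln(2N/K)}{9T}}\Biggr\}
\ge\frac1{120}\min\Bigl\{T,\sqrt{KT\ln(2N/K)}\Bigr\}\,.\qedhere
\]
\end{proof}

\section{An Extension to Standard Feedback}\label{sec:standard}

\citet{cesabianchi2025} conjectured that their bound also holds in the
standard model. \citet{chase2026} proved this for adaptive adversaries, and
their preprint leaves the oblivious case, in which the instance is fixed in
advance, as a conjecture. Lemma~\ref{lem:main} settles that case unless $N$ is
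close to $K$. We are not aware of an earlier proof of the following bound.

A learner who sees the advice first can agree with many experts at once, so
the count in Section~\ref{sec:restricted} must be replaced. We show that, with
high probability, no action sequence agrees often with $K\ln K$ random
experts. This is the usual union bound for list decoding of random codes
\citep[see][]{elias1991}.

\begin{theorem}\label{thm:standard}
Let $K\ge6$, $s\coloneqq\lceil K\ln K\rceil$, $N\ge2s$, and
$T\ge2K\ln(eN/s)$. For every possibly randomized learner in the standard
model, there is a binary instance on which
\[
R_T\ge\frac1{140}\sqrt{KT\ln(N/s)}\,.
\]
\end{theorem}

\begin{proof}
Let $m\coloneqq4T/K\le3T/4$, and let $H$ be the number of experts with
$W_T(i)>m$. Fix a sequence $a\in[K]^T$ and a set $S$ of $s$ experts. The number
$Z$ of pairs $(t,i)\in[T]\times S$ with $e_t(i)=a_t$ is binomial with
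parameters $sT$ and $1/K$. Markov's inequality for $e^Z$ gives
\[
\pr_0(Z>sm)\le e^{-sm}\Bigl(1+\frac{e-1}K\Bigr)^{sT}\le e^{-2sT/K}\,.
\]
If $H\ge s$, then $Z>sm$ for $a=(A_1,\dots,A_T)$ and some $S$. There are
$K^T\le e^{sT/K}$ sequences and at most $(eN/s)^s$ sets. By the assumption on
$T$,
\[
\pr_0(H\ge s)\le\Bigl(\frac{eN}s\Bigr)^se^{-sT/K}
\le\Bigl(\frac s{eN}\Bigr)^s\le\frac{se^{-s}}N\le\frac1N\,.
\]
Hence $\E_0H\le(s-1)+N\,\pr_0(H\ge s)\le s$, and some expert $i$ has
$\pr_0(W_T(i)>m)\le s/N\le1/2$. We apply Lemma~\ref{lem:main} with
$\delta=s/N$. Since $\ln(1/\delta)/(3m)=K\ln(N/s)/(12T)\le1$ and
$40\sqrt{12}<140$, the claim follows.
\end{proof}

If $K\ge6$ and $N\ge4K\ln^2K$, then $s\le2K\ln K\le\sqrt{NK}$, so
$N/s\ge\sqrt{N/K}\ge2$. For large $T$, the bound is then of order
$\sqrt{KT\ln(N/K)}$. For $2\le K\le5$, this order already follows from
\citet{seldin2016}.

\section{Conclusion}\label{sec:conclusion}

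The ratio $N/K$ in the lower bound has a direct explanation. Out of $N$
experts, a proper learner can follow only $O(K)$ much more often than it would
agree with them by chance. With standard feedback, our count gives
$O(K\ln K)$ experts instead. We therefore do not determine whether an
oblivious adversary can force regret of order $\sqrt{KT\ln(N/K)}$ in the
standard model when $N/K$ is unbounded but at most $(\ln K)^{1+o(1)}$.

\begin{thebibliography}{11}

\bibitem[Auer et~al.(2002)]{auer2002}
Auer, P., Cesa-Bianchi, N., Freund, Y., \& Schapire, R.~E. (2002).
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1), 48--77.

\bibitem[Bacchiocchi et~al.(2026)]{bacchiocchi2026}
Bacchiocchi, F., Cesari, T., \& Colomboni, R. (2026).
An efficient minimax-optimal algorithm for adversarial $m$-set bandits.
arXiv:2608.12231.

\bibitem[Cesa-Bianchi et~al.(2025)]{cesabianchi2025}
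Cesa-Bianchi, N., Eldowa, K., Esposito, E., \& Olkhovskaya, J. (2025).
Improved regret bounds for bandits with expert advice.
\emph{Journal of Artificial Intelligence Research}, doi:10.1613/jair.1.16738.
Theorem numbers refer to arXiv:2406.16802 (June 2024).

\bibitem[Chase et~al.(2026)]{chase2026}
Chase, Z., Ito, S., \& Mehalel, I. (2026).
A tight lower bound for non-stochastic multi-armed bandits with expert advice.
In \emph{Conference on Learning Theory}, PMLR 336, 1075--1087.
Preprint arXiv:2511.00257.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, H., He, Y., \& Zhang, C. (2024).
On interpolating experts and multi-armed bandits.
In \emph{International Conference on Machine Learning}. arXiv:2307.07264.

\bibitem[Elias(1991)]{elias1991}
Elias, P. (1991).
Error-correcting codes for list decoding.
\emph{IEEE Transactions on Information Theory}, 37(1), 5--12.

\bibitem[Ito(2024)]{ito2024}
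Ito, S. (2024).
On the minimax regret for contextual linear bandits and multi-armed bandits
with expert advice.
In \emph{Advances in Neural Information Processing Systems 37}.

\bibitem[Kale(2014)]{kale2014}
Kale, S. (2014).
Multiarmed bandits with limited expert advice.
In \emph{Conference on Learning Theory}. arXiv:1306.4653.

\bibitem[Lai and Robbins(1985)]{lai1985}
Lai, T.~L., \& Robbins, H. (1985).
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1), 4--22.

\bibitem[Mannor and Tsitsiklis(2004)]{mannor2004}
Mannor, S., \& Tsitsiklis, J.~N. (2004).
The sample complexity of exploration in the multi-armed bandit problem.
\emph{Journal of Machine Learning Research}, 5, 623--648.

\bibitem[Seldin and Lugosi(2016)]{seldin2016}
Seldin, Y., \& Lugosi, G. (2016).
A lower bound for multi-armed bandits with expert advice.
In \emph{European Workshop on Reinforcement Learning}.

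\end{thebibliography}

\end{document}
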